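# A short proof for Markov chain Monte Carlo in conditionally Gaussian state space models

Claude

*Autonomous unpublished manuscript*

## Summary

Carter & Kohn (1996) proposed a sampler for conditionally Gaussian state space models in which each indicator variable is drawn with the states integrated out. They showed that it preserves the posterior distribution, that it is irreducible and aperiodic exactly when single-site sampling from the prior of the indicators is, and that a sweep through $n$ observations takes $O(n)$ operations. We give a short proof of these results under the assumptions of that paper. The linear cost comes from the fact that $m+1$ linear observations on an $m$-dimensional state always have a nontrivial linear combination that is free of the state. Removing one such combination at each time point reduces all future data to $m$ numbers. This argument uses no Gaussian integral, matrix inversion identity or matrix square root. It requires the data to have a density given the indicators and variances, but places no rank condition on the transition matrices or error variances.

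*Some key words*: Collapsed observation; Gibbs sampler; Indicator variable; Irreducibility; Kalman filter; Singular variance.

## 1. Introduction

In a conditionally Gaussian state space model, discrete indicators select the coefficients at each time point. Carter & Kohn (1996) update the indicators one at a time, with the states integrated out. Each update involves the likelihood of all $n$ observations, so a direct implementation takes $O(n^2)$ operations. Their reduction to $O(n)$ uses a time-reversed model with a diffuse initial state. The published derivation requires nonsingular transition matrices and filtering distributions, and refers to a technical report for the singular case.

Gerlach, Carter & Kohn (2000) and Doucet & Andrieu (2001) simplified the method by propagating the density of the future observations given the current state, in information form. Lindsten et al. (2016) give a compact derivation of this recursion, and Creal, Medeiros & Sarlo (2026) extend the method to matrix-valued states. The work closest to ours is Tronarp (2025), who writes the same density as that of an artificial observation with identity variance. His derivation assumes positive definite observation variances, an assumption he describes as made for ease of exposition.

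We also use an artificial observation, but construct it by a linear change of variables in the data. The density of the future given the state is never formed and need not exist. The change of variables is of the kind used by Jungbacker & Koopman (2015) to collapse a large cross-section of observations; separating out the equations that are free of the unknowns is also familiar in generalised least squares (Paige, 1979). Our contribution is to apply it backwards in time, one scalar at a time, and to observe that the existence of a density for the data makes every step nonsingular. A single induction then covers regular and singular models together.

Section 2 states the model and the theorem. Section 3 proves the $O(n)$ bound and compares the proof with earlier ones. Appendix 1 proves invariance, and Appendix 2 obtains the remaining convergence properties from one transition density.

## 2. Model, assumptions and sampling schemes

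Consider scalar observations $y_i$ and $m\times1$ states $x_i$ satisfying

$$y_i=h_i'x_i+\gamma_ie_i\quad(1\le i\le n),\qquad x_i=F_ix_{i-1}+\Gamma_iu_i\quad(2\le i\le n).\tag{2·1}$$

An indicator $K_i$, with at most $J$ possible values, determines $h_i,\gamma_i,F_i$ and $\Gamma_i$. Given $K:=(K_1,\dots,K_n)$, $\sigma^2$ and $\tau^2$, the variables $x_1$, $e_i\sim N(0,\sigma^2)$ and $u_i\sim N(0,\tau^2I_{m'})$ are mutually independent, where $m'\le m$.

Write $Y^{i,j}:=(y_i,\dots,y_j)'$, $Y:=Y^{1,n}$, $X:=(x_1',\dots,x_n')'$, $g_i:=h_i'x_i$, $G:=(g_1,\dots,g_n)'$ and $\mathscr K:=\{K:p(K)>0\}$. A normal vector is nonsingular if its variance is positive definite, and $\phi(\cdot\,;a,V)$ denotes the $N(a,V)$ density. The assumptions are those of Carter & Kohn (1996).

*Assumption* 1. Under the prior, $K$, $\sigma^2$ and $\tau^2$ are independent, $K$ is a Markov chain with known distribution, and the two variances are inverse gamma.

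*Assumption* 2. The conditional distribution of $x_1$ is normal, possibly singular, and depends only on $K_1$ and $\tau^2$.

*Assumption* 3. For every $K\in\mathscr K$ and $\sigma^2,\tau^2>0$, the vector $Y$ has a positive density; that is, it is nonsingular.

Let $\pi$ be the posterior distribution of $s:=(X,K,\sigma^2,\tau^2)$, understood to be proper. One sweep of the sampler is as follows.

*Sampling Scheme* 2·1. Draw in turn from

(i) $p(\tau^2\mid G,K)$;

(ii) $p(K_i\mid Y,K_{j\ne i},\sigma^2,\tau^2)$, for $i=1,\dots,n$;

(iii) $p(X\mid Y,K,\sigma^2,\tau^2)$;

(iv) $p(\sigma^2\mid Y,X,K,\tau^2)$.

In Carter & Kohn (1996) the distribution in step (i) is inverse gamma. The convergence proof needs only the following weaker property, which we take as part of the specification of the scheme:

$$\text{for each }G\text{ and }K,\text{ step (i) draws from a strictly positive density on }(0,\infty).\tag{2·2}$$

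This rules out initial distributions, such as $x_1=\tau^2$ with probability one, for which $G$ can determine $\tau^2$ and the chain is reducible.

*Sampling Scheme K.* Draw in turn from the prior conditionals $p(K_i\mid K_{j\neq i})$, for $i=1,\dots,n$. Its transition matrix on $\mathscr K$ is denoted by $Q$.

**Theorem 2·1.** *Under Assumptions 1–3, Sampling Scheme 2·1, with step* (i) *as in* (2·2), *has the following properties.*

(a) *It leaves $\pi$ invariant.*

(b) *It is $\pi$-irreducible if and only if Sampling Scheme K is irreducible.*

(c) *Both schemes are always aperiodic. If Sampling Scheme K is irreducible, Sampling Scheme 2·1 converges to $\pi$ in total variation from every starting value with $K\in\mathscr K$.*

(d) *All $n$ draws in step* (ii) *can be made exactly in $O(nJm^3)$ operations, whatever the ranks of $F_i$ and $\Gamma_i$ and whether or not $\gamma_i=0$.*

*Proof.* Part (d) is proved in § 3, part (a) in Appendix 1, and parts (b) and (c) in Appendix 2. □

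Parts (a)–(c) contain Lemma 2·1 of Carter & Kohn (1996), and part (d) is the conclusion of their § 5 without its extra nonsingularity conditions. Steps (i), (iii) and (iv) hold $K$ fixed. They are implemented as in that paper, by the $O(n)$ methods of Carter & Kohn (1994) and Frühwirth-Schnatter (1994), so part (d) makes the whole sweep $O(n)$.

## 3. Generating the indicator variables

### 3·1. *Collapsing the future observations*

Throughout this section $\sigma^2$ and $\tau^2$ are fixed and dropped from the notation. Let $\bar K\in\mathscr K$ be the value of $K$ at the start of step (ii). When $K_i$ is drawn, the later indicators still have their old values, so the only vectors that matter are those in

$$\mathscr K_i:=\{K\in\mathscr K:K_j=\bar K_j\text{ for all }j>i\}.$$

We replace $Y^{i+1,n}$ by an $m\times1$ observation $z_i$ on $x_i$, with coefficient matrix $A_i$ and error variance $R_i$.

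To start, adjoin an uninformative observation $z_n\sim N(0,I_m)$, independent of everything else and with observed value $0$. Put $A_n=0$ and $R_n=I_m$. Given $z_i,A_i,R_i$ and a value of $K_i$, define

$$w_i:=\begin{pmatrix}y_i\\ z_i\end{pmatrix},\qquad H_i:=\begin{pmatrix}h_i'\\ A_i\end{pmatrix},\qquad D_i:=\begin{pmatrix}\gamma_i^2\sigma^2&0\\0&R_i\end{pmatrix}.\tag{3·1}$$

For $i=n,\dots,2$, take $K_i=\bar K_i$ and let

$$B_i:=H_iF_i,\qquad W_i:=\tau^2H_i\Gamma_i\Gamma_i'H_i'+D_i.\tag{3·2}$$

Choose a vector $c_i\neq0$ and an $m\times(m+1)$ matrix $T_i$ of rank $m$ such that

$$c_i'B_i=0,\qquad T_iW_ic_i=0.\tag{3·3}$$

Both exist: $B_i$ has $m+1$ rows and $m$ columns, and any vector in $\mathbb R^{m+1}$ is orthogonal to $m$ linearly independent vectors. Finally, set

$$z_{i-1}:=T_iw_i,\qquad A_{i-1}:=T_iB_i,\qquad R_{i-1}:=T_iW_iT_i'.\tag{3·4}$$

As with $y_i$, the same symbol denotes a random vector and its observed value.

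**Lemma 3·1.** *For each $i=1,\dots,n$ there is a constant $C_i>0$, the same for all $K\in\mathscr K_i$, such that the following hold conditionally on any $K\in\mathscr K_i$.*

(a) *We have $z_i=A_ix_i+\varepsilon_i$, where $\varepsilon_i\sim N(0,R_i)$ is a linear function of $z_n$ and the errors $e_j,u_j$ with $j>i$.*

(b) *The vector $(Y^{1,i},z_i)$ is nonsingular and, at the observed values,*

$$p(Y\mid K)=C_i\,p(Y^{1,i},z_i\mid K).\tag{3·5}$$

*Proof.* For $i=n$, take $\varepsilon_n=z_n$ and $C_n=1/\phi(0;0,I_m)$, and use Assumption 3. Suppose the lemma holds for some $i\ge2$, and let $K\in\mathscr K_{i-1}\subseteq\mathscr K_i$. By (a) and (2·1),

$$w_i=B_ix_{i-1}+\eta_i,\qquad \eta_i:=H_i\Gamma_iu_i+\begin{pmatrix}\gamma_ie_i\\ \varepsilon_i\end{pmatrix}\sim N(0,W_i).$$

The vector $\eta_i$ is a linear function of $z_n$ and the errors at times $j\ge i$, so it is independent of the states and observations before time $i$. By (3·3) and (3·4),

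$$z_{i-1}=A_{i-1}x_{i-1}+T_i\eta_i,\qquad v_i:=c_i'w_i=c_i'\eta_i.$$

The first equation gives (a) for $i-1$, with $\varepsilon_{i-1}=T_i\eta_i$. The jointly normal variables $T_i\eta_i$ and $v_i$ have covariance $T_iW_ic_i=0$. Hence $v_i$, $T_i\eta_i$ and $(x_1,\dots,x_{i-1},Y^{1,i-1})$ are mutually independent, and so $v_i$ is independent of $(Y^{1,i-1},z_{i-1})$.

By (b), $w_i$ is nonsingular, so $c_i'W_ic_i=\operatorname{var}(c_i'w_i\mid K)>0$. Thus the rows of $T_i$ are orthogonal to $W_ic_i$ while $c_i$ is not, and the square matrix $M_i:=(T_i',c_i)'$ is invertible. It maps $w_i$ to $(z_{i-1}',v_i)'$. Therefore $(Y^{1,i-1},z_{i-1},v_i)$ is nonsingular, and changing variables gives

$$p(Y^{1,i},z_i\mid K)=|\det M_i|\;\phi(v_i;0,c_i'W_ic_i)\;p(Y^{1,i-1},z_{i-1}\mid K).$$

The first two factors on the right are positive and are computed from $Y$ and $\bar K$ alone. This gives (b) for $i-1$. □

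### 3·2. *Conditional probabilities and algorithm*

Let $a_i,P_i$ be the mean and variance of $x_i$ given $Y^{1,i-1}$ and $K$, and let $\mu_i,S_i$ be those given $Y^{1,i}$ and $K$. They depend on $K$ only through $K_1,\dots,K_i$. Assumption 2 supplies $a_1$ and $P_1$, and the rest follow from the Kalman filter (Anderson & Moore, 1979):

$$a_i=F_i\mu_{i-1},\qquad P_i=F_iS_{i-1}F_i'+\tau^2\Gamma_i\Gamma_i',\tag{3·6}$$

$$\mu_i=a_i+P_ih_i(y_i-h_i'a_i)/f_i,\qquad S_i=P_i-P_ih_ih_i'P_i/f_i.\tag{3·7}$$

Here $f_i:=h_i'P_ih_i+\gamma_i^2\sigma^2=\operatorname{var}(y_i\mid Y^{1,i-1},K)$, which is positive for $K\in\mathscr K$ by Assumption 3.

**Lemma 3·2.** *For $K\in\mathscr K_i$, the matrix $H_iP_iH_i'+D_i$ is positive definite and, as a function of $K_i$,*

$$p(K_i\mid Y,K_{j\ne i})\propto p(K_i\mid K_{i-1})\,p(K_{i+1}\mid K_i)\;\phi(w_i;H_ia_i,H_iP_iH_i'+D_i).\tag{3·8}$$

*The first factor is read as $p(K_1)$ when $i=1$, and the second as $1$ when $i=n$.*

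*Proof.* By (3·5),

$$p(Y\mid K)=C_i\,p(Y^{1,i-1}\mid K)\,p(w_i\mid Y^{1,i-1},K),$$

and only the last factor involves $K_i$. By Lemma 3·1(a), $w_i$ equals $H_ix_i$ plus an $N(0,D_i)$ error independent of $(x_i,Y^{1,i-1})$. This gives the mean and variance in (3·8), and the variance is positive definite by Lemma 3·1(b). Multiplying by the Markov prior gives the result. □

*Algorithm* 3·1

*Step* 1. Using $\bar K$, compute and store $z_i,A_i,R_i$ for $i=n,\dots,1$ from (3·1)–(3·4).

*Step* 2. For $i=1,\dots,n$:

*Step* 2·1. For each value of $K_i$ whose prior factors in (3·8) are positive, obtain $a_i,P_i$ from (3·6), or from Assumption 2 if $i=1$, and evaluate (3·8).

*Step* 2·2. Normalise these weights and draw $K_i$.

*Step* 2·3. With the value drawn, compute $\mu_i,S_i$ from (3·7).

*Proof of Theorem* 2·1(d). At stage $1$ the current vector $\bar K$ lies in $\mathscr K_1$. If the current vector at stage $i$ lies in $\mathscr K_i$, then the candidates in Step 2·1 are exactly the values of $K_i$ that keep it there, and all other values have conditional probability zero. Lemma 3·2 shows that the draw is exact. For $i<n$ the new vector lies in $\mathscr K_i\subseteq\mathscr K_{i+1}$, so the argument continues.

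All matrices have at most $m+1$ rows and columns, and (3·3) is solved by Gaussian elimination. Each backward step and each candidate therefore costs $O(m^3)$ operations. □

*Remark* 3·1. Step 1 and the constants $C_i$ do not involve the distribution of $x_1$. If $\operatorname{var}(x_1)=V+\kappa V_\infty$, then (3·5) may be multiplied by a power of $\kappa$ and passed to the limit $\kappa\to\infty$, whenever that limit exists. The diffuse likelihood of $Y$ is then $C_i$ times that of $(Y^{1,i},z_i)$. Thus a partially diffuse initial state changes only the forward calculation, for which the modified filter of Ansley & Kohn (1990) is available.

### 3·3. *Comparison with earlier derivations*

The derivations in information form show by induction that $p(Y^{i+1,n}\mid x_i,K)$ is the exponential of a quadratic in $x_i$. This requires a Gaussian integral for the backward step and another to combine the result with the forward filter; see Lindsten et al. (2016, Lemma 1 and §§ 4·1–4·2). Tronarp (2025, Propositions 1–3) instead alternates whitening by a Cholesky factor with stacking, followed by a QR factorisation when the stack is too long. Here the backward step consists of the two homogeneous linear equations (3·3), and the weight (3·8) is an ordinary predictive density.

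The earlier form is recovered when $R_i$ is nonsingular. The changes of variables in Lemma 3·1 take $(Y^{i+1,n},z_n)$ to $(z_i,v_{i+1},\dots,v_n)$, with the $v_j$ independent of $(x_i,z_i)$. Hence, as a function of $x_i$,

$$p(Y^{i+1,n}\mid x_i,K)\propto\phi(z_i;A_ix_i,R_i),$$

and the backward information matrix is $A_i'R_i^{-1}A_i$.

Assumptions 1–3 do not, however, ensure that this density exists. Take $x_i=(\ell_i,\beta_i)'$, $x_1\sim N(0,\tau^2I_2)$, positive indicators $K_i$, and

$$y_i=\ell_i,\qquad \ell_i=\ell_{i-1}+\beta_{i-1},\qquad\beta_i=\beta_{i-1}+K_i^{1/2}u_i.$$

Assumption 3 holds, because $y_1$, $y_2-y_1$ and the second differences $y_{i+1}-2y_i+y_{i-1}=K_i^{1/2}u_i$ are independent with positive variances. Yet $y_{i+1}=\ell_i+\beta_i$ is a function of $x_i$, so the future has no density given the state. The filtering distributions are also singular. Lemmas 3·1 and 3·2 apply to this model without change.

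## Appendix 1

### *Invariance*

We use the standard marginalisation argument for partially collapsed samplers; see van Dyk & Park (2008).

*Proof of Theorem* 2·1(a). Suppose that $s\sim\pi$ at the start of a sweep. Given $(G,K)$, the pair $(Y,\sigma^2)$ is independent of $\tau^2$. Step (i) is therefore a Gibbs update for the posterior of $(G,K,\sigma^2,\tau^2)$, and after it $(K,\sigma^2,\tau^2)$ still has its posterior distribution. Each draw in step (ii) is a Gibbs update for this marginal and makes no use of $X$. Step (iii) draws a new $X$ from its posterior conditional, which restores the joint distribution $\pi$. Step (iv) is a Gibbs update for $\pi$. □

## Appendix 2

### *Irreducibility, aperiodicity and convergence*

We factorise the transition kernel as Carter & Kohn (1996, Appendix 2) do, but write it as a density, so that it suffices to see where that density is positive.

*Proof of Theorem* 2·1(b) *and* (c). For $K\in\mathscr K$, let $Y_0$ consist of the observations with $\gamma_i=0$; it may be empty. Given $K$ and $\tau^2$, the normal distribution of $(X,Y_0)$ does not involve $\sigma^2$, and $Y_0$ is nonsingular by Assumption 3. Let $\nu(dX\mid K,\tau^2)$ be the normal distribution of $X$ given $Y_0,K,\tau^2$. Let $\lambda$ be the measure $\nu(dX\mid K,\tau^2)\,d\sigma^2\,d\tau^2$, with counting measure on $\mathscr K$. By Bayes' theorem, $\pi$ has $\lambda$-density

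$$\pi(s)\propto p(K)\,p(\sigma^2)\,p(\tau^2)\,p(Y_0\mid K,\tau^2)\prod_{i:\gamma_i\ne0}\phi(y_i;g_i,\gamma_i^2\sigma^2)>0.\tag{A2·1}$$

In particular, $\pi$ and $\lambda$ have the same null sets.

A sweep started at $\bar s=(\bar X,\bar K,\bar\sigma^2,\bar\tau^2)$ has $\lambda$-density

$$q(\bar s,s)=p(\tau^2\mid\bar G,\bar K)\;Q_{\bar\sigma^2,\tau^2}(\bar K,K)\;\pi(X\mid K,\bar\sigma^2,\tau^2)\;\pi(\sigma^2\mid X,K,\tau^2),$$

where $Q_{\bar\sigma^2,\tau^2}$ is the transition matrix of step (ii) and the third factor is a density with respect to $\nu$. The first factor is positive by (2·2), and the last two by (A2·1). Each conditional in step (ii) is the corresponding prior conditional reweighted by a likelihood, which is positive by Assumption 3. Hence $Q_{\bar\sigma^2,\tau^2}$ has the same zero entries as $Q$. Writing $q^r$ for the $r$-step density, we have proved the case $r=1$ of

$$q^r(\bar s,s)>0\quad\Longleftrightarrow\quad Q^r(\bar K,K)>0.\tag{A2·2}$$

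For each $K\in\mathscr K$, the set $E_K$ of points $s$ with indicator vector $K$ has positive $\lambda$-measure. Given (A2·2) for $r$, the integral $q^{r+1}(\bar s,s)=\int q^r(\bar s,t)\,q(t,s)\,\lambda(dt)$ is therefore positive exactly when $Q^r(\bar K,\tilde K)\,Q(\tilde K,K)>0$ for some $\tilde K$. This proves (A2·2) for all $r$.

Every set of positive $\pi$-measure meets some $E_K$ in a set of positive $\lambda$-measure. If $Q$ is irreducible, (A2·2) shows that such a set is reached with positive probability from every $\bar s$. Conversely, a $\pi$-irreducible chain reaches every $E_K$ from every $\bar s$, and then (A2·2) shows that $Q$ is irreducible. This proves (b).

For $K\in\mathscr K$, each single-site update has positive probability of leaving $K$ unchanged. Thus $Q(K,K)>0$, and Sampling Scheme K is aperiodic. By (A2·2), both $q(\bar s,\cdot)$ and $q^2(\bar s,\cdot)$ are positive on $E_{\bar K}$. The one-step and two-step distributions from $\bar s$ are therefore never concentrated on disjoint sets, as they would be if $\bar s$ belonged to a cycle of period at least two. Hence Sampling Scheme 2·1 is also aperiodic.

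Finally, a $\pi$-invariant, $\pi$-irreducible, aperiodic chain whose one-step distributions are all absolutely continuous with respect to $\pi$ converges to $\pi$ in total variation from every starting point (Tierney, 1994, Theorem 1 and Corollary 1). This completes the proof of (c). □
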